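# Two extreme controls suffice to train reduced models of analytic reaction–diffusion systems on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** HJB-POD methods on a tree structure compute their basis from the two extreme values of a scalar control, and then use it for all controls. We ask how much accuracy is lost. We consider periodic control-affine reaction–advection–diffusion systems with analytic data, bounded trajectories and diffusion coefficients at most $\sigma$. They are discretized by a splitting scheme, which is the semi-implicit Euler scheme when the control is additive, and the edges of the offline tree are integrated with the online time step. We prove that a basis with error $\tau$ on the two-control tree of depth $N$ has error at most
$$C\tau^\theta+C\exp\big(-c\min\{N,\sqrt{N/\sigma}\}\big)$$
on every controlled trajectory. The positive constants $C,c,\theta$ are independent of the mesh, the time step and the basis. The remainder is optimal up to the value of $c$. We also prove the bound $2\tau+C\exp(-cN^{1/6})$. Rounding the control gives only a remainder of order $1/N$.

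## 1 Introduction

Dynamic programming provides optimal controls in feedback form through the Hamilton–Jacobi–Bellman (HJB) equation. When the dynamics is a discretized PDE, this equation cannot be solved on a grid. One remedy is to reduce the state by Proper Orthogonal Decomposition (POD) [1]. Another is to replace the grid by the tree of discrete trajectories [2, 3]. The two were combined in [4], and Kirsten and Saluzzi [5] developed a multilinear version, based on higher-order POD and empirical interpolation (HO-POD-DEIM).

These methods have two stages. Offline, the full model is solved on a shallow tree generated by the two extremes of the control interval [5, Section 4.1]. Online, the resulting basis is used with many more controls. For example, the Allen–Cahn test of [5] uses 2 control values offline and 33 online. The error bound in [5, Section 6] contains the projection errors along the online trajectories, which the offline stage has not computed. This leads to our question: *if a basis is accurate on the two-control tree, how accurate is it for all controls?*

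A first answer comes from mixed-integer optimal control. Under suitable regularity assumptions, every trajectory is within $O(1/N)$ of one driven by extreme values on $N$ equal intervals [6, 7]. An offline error $\tau$ thus gives an online error $\tau+O(1/N)$, and accuracy $\varepsilon$ requires depth of order $1/\varepsilon$. This distance estimate is sharp already for $\dot y=u$.

Other works adapt the basis during the optimization [8], construct special snapshots [9], estimate Kolmogorov widths of reachable sets [10], or use random training sets for parametric problems [11]. To our knowledge, none gives a better bound for the two-control tree.

We show that the nodes determine the projection error much more accurately than they approximate the states. For periodic systems with analytic data and bounded trajectories, and with edges integrated by the online scheme, we obtain:

- a Hölder estimate with remainder $\exp(-c\min\{N,\sqrt{N/\sigma}\})$, so that depth $O(\log\frac1\varepsilon+\sigma\log^2\frac1\varepsilon)$ and a tolerance polynomial in $\varepsilon$ are enough;
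- an estimate that loses only a factor 2 in $\tau$, with a stretched exponential remainder;
- examples showing that the first remainder is optimal for every Hölder exponent.

Several ingredients have known origins. We pass to a bilinear system by Carleman linearization [12, 13]. Trade-offs between stability and accuracy are familiar for equispaced samples of analytic functions of one variable [14, 15]. Deforming a signed product measure by a scalar parameter is inspired by the dimension-free Remez inequality of [16], and Lemma 1 is in the spirit of noise shaping [17]. The additional difficulty here is that the unknown function depends on a whole control history, through operators that do not commute.

Sections 2 and 3 describe the dynamics and the two errors. Section 4 treats bilinear systems, and Section 5 deduces the main theorem. Section 6 examines its sharpness. The linearization is carried out in Appendix A.

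## 2 The optimal control problem

The cost functional plays no role in our question, so we specify only the dynamics:
$$\partial_ty=Ly+f(x,y)+u(t)g(x,y),\qquad y(0)=y^0,\qquad t\in[0,T].$$
Here $x\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $y(t,x)\in\mathbb R^\nu$ and $u(t)\in[-1,1]$. Vectors carry the maximum norm unless stated otherwise.

Let $h=T/N_t$ and $R=(I-hL)^{-1}$, and let $\Gamma^t$ be the pointwise flow of $\dot y=g(x,y)$. We use the scheme
$$y^{n+1}=R\,\Gamma^{hu_n}\big(y^n+hf(\cdot,y^n)\big),\qquad u_n\in[-1,1].\tag{2.1}$$
For an additive control, $g=b(x)$, this is the semi-implicit Euler scheme of [5]. We make three assumptions.

**(H1)** On the $i$-th component, $L$ acts as $\sigma_i\Delta+c_i\cdot\nabla$, with constants $0\le\sigma_i\le\sigma\le M$ and $|c_i|\le M$. Alternatively, it acts as the corresponding difference operator, centered for $\Delta$ and upwind for $\nabla$, with any mesh size.

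**(H2)** For all controls, (2.1) is well defined and $\|y^n\|_\infty\le M_0$ for $n\le N_t$.

**(H3)** The functions $y^0,f,g$ are real for real arguments. They are holomorphic and bounded by $M$ on
$$\Omega(\rho_0)=\{(x,y):\ |\operatorname{Im}x|<\rho_0,\ \operatorname{dist}(y,[-M_0,M_0]^\nu)<\rho_0\}.$$

Difference operators act here on functions on the whole torus. Restriction to a grid gives the usual scheme. By (H1), each component of $R$ is convolution with a probability measure, and the symbols of $L$ satisfy
$$\operatorname{Re}\widehat L_i(\xi)\le0,\qquad|\widehat L_i(\xi)|\le M|\xi|_1+\sigma|\xi|_1^2.\tag{2.2}$$
Unless stated otherwise, positive constants $c,C$ depend only on $d,\nu,T,M_0,M,\rho_0$.

*Remark 2.1.* The Allen–Cahn test of [5] has this form after shifting the control interval, rescaling space and treating the Neumann conditions by even reflection. Assumption (H2) holds with $M_0=3$ for $h\le1/26$.

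## 3 Reduced order models on a tree structure

Write $N_t=N\ell$ and $H=\ell h=T/N$.

**Offline stage.** An *edge* consists of $\ell$ steps of (2.1) with constant control $+1$ or $-1$. The tree $\mathcal T_N$ consists of the states reached from $y^0$ by at most $N$ edges. It has at most $2^{N+1}-1$ nodes, whatever the value of $\ell$.

Let $q$ be a seminorm on $C(\mathbb T^d;\mathbb R^\nu)$ with $q\le\|\cdot\|_\infty$, and let $\psi(x,y)$ satisfy (H3). The offline error is
$$\tau=\max_{y\in\mathcal T_N}q\big(\psi(\cdot,y)\big).$$
The main example is $\psi(x,y)=y$, with $q(y)$ the root mean square of the entries of
$$\mathcal Y-\mathcal Y\times_1V_1V_1^\top\cdots\times_dV_dV_d^\top,$$
where $\mathcal Y$ is the tensor of grid values and $V_1,\dots,V_d$ are the HO-POD bases. The choices $\psi=f\pm g$ cover the projection of the nonlinear snapshots on the HO-DEIM bases.

**Online stage.** The control may now take any value at every step. The online error is
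$$E=\sup\big\{q\big(\psi(\cdot,y^n)\big):\ n\le N_t,\ u_0,\dots,u_{n-1}\in[-1,1]\big\}.$$
Clearly $\tau\le E\le M$. We want to bound $E$ in terms of $\tau$ and $N$.

## 4 The bilinear case

In this section, constants are absolute unless a dependence is indicated. Let $K_\pm$ be bounded operators on a complex Banach space such that
$$\|K_\pm\|\le e^{\gamma/\ell},\qquad\|K_+-K_-\|\le\gamma/\ell,\qquad\|K_\pm-I\|\le\alpha/\ell,\tag{4.1}$$
where $0<\gamma\le\alpha\le\alpha_0$ and $\alpha_0$ is small. In the application, diffusion enters $\alpha$ but not $\gamma$. Set
$$K_u=K_-\exp\Big(\frac{1+u}2\log(K_-^{-1}K_+)\Big),\qquad X_\pm=K_\pm^\ell.\tag{4.2}$$

Let $\omega$ be a linear functional on operators with $|\omega(P)|\le\|P\|$. Denote by $\tau_\omega$ the maximum of $|\omega|$ over products of at most $N$ factors $X_\pm$. Denote by $E_\omega$ its supremum over products of at most $N\ell$ factors $K_u$, each with its own $u\in[-1,1]$. Empty products are included.

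### 4.1 Notation and series basics

We first express the steps $K_u$ through the edges $X_\pm$. Put
$$a=\tfrac12(X_++X_-)-I,\qquad D=\tfrac12(X_+-X_-).$$
By (4.1), $\|a\|\le2\alpha$ and $\|D\|\le\gamma$.

Consider series $\mathsf P=\sum_w\mathsf P_ww$, where $w$ runs over the words in two noncommuting letters $\mathsf a,\mathsf d$. Those with finite norm $|\mathsf P|_r=\sum_w|\mathsf P_w|r^{|w|}$ form a Banach algebra. If $2\alpha\le r$, evaluation at $(a,D)$ is a contractive homomorphism.

Define $\mathsf X=1+\mathsf a$ and $\mathsf K_\pm=(\mathsf X\pm\mathsf d)^{1/\ell}$, and define $\mathsf K_u$ by (4.2). These series evaluate to $K_\pm$ and $K_u$. For small $r$ we have $|\mathsf K_u-1|_r\le Cr/\ell$. Hence every product $\mathsf W$ of at most $\ell$ factors $\mathsf K_u$ has constant term 1 and satisfies
$$|\mathsf W-1|_r\le Cr.\tag{4.3}$$

Let $\mathcal J$ be the ideal of series all of whose words contain $\mathsf d$ at least twice, and write $\equiv$ for equality modulo $\mathcal J$. For $\phi(s,t)=\sum\phi_{ij}(s-1)^i(t-1)^j$, put $\phi\cdot\mathsf d=\sum\phi_{ij}\mathsf a^i\mathsf d\,\mathsf a^j$. Thus $s$ and $t$ represent left and right multiplication by $\mathsf X$.

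Every word of $\mathsf K_-^{-1}\mathsf K_+-1$ contains $\mathsf d$, so
$$\mathsf K_u\equiv\frac{1-u}2\mathsf K_-+\frac{1+u}2\mathsf K_+\equiv\mathsf X^{1/\ell}+u\,\frac{s^{1/\ell}-t^{1/\ell}}{s-t}\cdot\mathsf d.$$
Multiplying $\ell$ such expressions gives
$$\mathsf K_{u_0}\cdots\mathsf K_{u_{\ell-1}}\equiv\mathsf X+p(s/t)\cdot\mathsf d,\qquad p(\zeta)=\frac{\zeta^{1/\ell}-1}{\zeta-1}\sum_{m=0}^{\ell-1}u_m\zeta^{m/\ell}.\tag{4.4}$$
Here $p(1)$ is the mean of the controls, and $|p(\zeta)|\le3\max|u_m|$ for $|\zeta-1|\le\frac12$.

If $p$ were a constant in $[-1,1]$, the right-hand side of the congruence would be an average of the two edges. The next lemma makes it constant up to a telescoping term.

**Lemma 1.** *Let $p_1,\dots,p_n$ be holomorphic and bounded by $B$ for $|\zeta-1|<\frac12$, and real for real $\zeta$. There are real numbers $v_i$ and holomorphic functions $\varphi_i$ on $|\zeta-1|<\frac1{16}$, all bounded by $CB$, such that*
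$$p_i(\zeta)+\varphi_i(\zeta)-\zeta\varphi_{i+1}(\zeta)=v_i,\qquad i=1,\dots,n.$$

*Proof.* We solve the equations for all $i\in\mathbb Z$, first when the only nonzero datum is $p_0=p$. Fix a smooth real function $\chi$ on the unit circle with $\chi(\bar z)=\chi(z)$, equal to 1 for $|z-1|\le\frac18$ and to 0 for $|z-1|\ge\frac14$. Define Fourier coefficients by
$$\sum_iv_iz^i=\chi(z)p(z),\qquad\sum_i\varphi_i(\zeta)z^i=z\chi(z)\frac{p(z)-p(\zeta)}{z-\zeta}-z(1-\chi(z))\frac{p(\zeta)}{z-\zeta}.$$
Multiplying the second function by $1-\zeta/z$ gives $\chi(z)p(z)-p(\zeta)$, which is the required system. The $v_i$ are real by symmetry.

Both functions have $C^2$ norm at most $CB$ on the circle, uniformly in $\zeta$. Their coefficients are therefore bounded by $CB/(1+i^2)$. The general case follows by adding translates. ∎

### 4.2 A Hölder estimate

**Proposition 1.** *There are $\theta_0\in(0,1)$ and $C_0$ such that, if $\tau_\omega\le e^{-m}$ for an integer $1\le m\le N$, then*
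$$E_\omega\le2e^{-\theta_0m+C_0N\gamma}.$$

*Proof.* We first treat controls bounded by a small constant $u_*$.

*Step 1: factorization.* Write the series of the given product as $\mathsf W_1\cdots\mathsf W_n\mathsf V_1\cdots\mathsf V_m$, where $n\le N-m$, each $\mathsf W_i$ has exactly $\ell$ factors, and each $\mathsf V_i$ has at most $\ell$. Apply Lemma 1 to the functions $p_i$ that (4.4) associates with the $\mathsf W_i$. We choose $u_*$ so that $|v_i|\le1$.

Set $\mathsf G_i=1+t^{-1}\varphi_i(s/t)\cdot\mathsf d$. By the lemma,
$$\mathsf G_i\mathsf W_i\mathsf G_{i+1}^{-1}=\mathsf P_i+\mathsf Q_i,\qquad\mathsf P_i=\mathsf X+v_i\mathsf d,\qquad\mathsf Q_i\in\mathcal J.$$
Each $\mathsf P_i$ evaluates to a convex combination of $X_+$ and $X_-$. The product becomes
$$\mathsf G_1^{-1}(\mathsf P_1+\mathsf Q_1)\cdots(\mathsf P_n+\mathsf Q_n)\,\mathsf G_{n+1}\mathsf V_1\cdots\mathsf V_m.\tag{4.5}$$
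The $m+2$ factors outside the parentheses have the form $1+\mathsf S$, where $\mathsf S$ has no constant term. Cauchy's estimates give $|\mathsf G_i-1|_r\le Cr$ for small $r$. Together with (4.3), this lets us fix an absolute $r$ such that all $|\mathsf Q_i|_r\le1$ and all $|\mathsf S|_r\le1$.

*Step 2: deformation.* Let $A=8e^2/r$, and require $2A\alpha_0\le r/4$. For $|\operatorname{Re}z|\le1$, modify (4.5) as follows:

- multiply each word $w$ of each $\mathsf S$ by $A^{z|w|}$;
- multiply each word $w$ of each $\mathsf Q_i$ by $\gamma^{-z}A^{z|w|}$.

Evaluate at $(a,D)$ and apply $\omega$. This defines a function $F(z)$, bounded and continuous on the strip and holomorphic inside. We need to estimate $F(0)$.

On $\operatorname{Re}z=1$ we use operator norms. A word in $\mathcal J$ evaluates to an operator of norm at most $\gamma^2(2\alpha)^{|w|-2}$. Hence each modified $\mathsf Q_i$ contributes norm at most $(A/r)^2\gamma$. Each modified $\mathsf S$ contributes at most $\frac14$, and each $\mathsf P_i$ at most $e^\gamma$. Thus
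$$|F(z)|\le e^{CN\gamma+(m+2)/4},\qquad\operatorname{Re}z=1.$$

On $\operatorname{Re}z=-1$ we use the tree. Expand the product, and consider a term in which the words taken from the $\mathsf Q_i$ and the $\mathsf S$ have total length $j$. Apart from its scalar coefficient, it is a combination of products $P$ of at most $n+j$ factors $X_\pm$, with coefficients of total modulus at most $2^j$.

If $P$ has at most $N$ factors, then $|\omega(P)|\le e^{-m}$. Otherwise $j>m$ and $|\omega(P)|\le e^{\gamma(n+j)}$. In both cases $|\omega(P)|\le e^{N\gamma-m+2j}$. Since $2e^2/A=r/4$, summation gives
$$|F(z)|\le e^{N\gamma-m}\prod_i\big(1+\gamma|\mathsf Q_i|_{r/4}\big)\prod_{\mathsf S}\big(1+|\mathsf S|_{r/4}\big)\le e^{2N\gamma-m+(m+2)/4}.$$
Hadamard's three lines theorem now yields
$$|F(0)|\le2e^{-m/4+CN\gamma}.\tag{4.6}$$

*Step 3: controls of any size.* Given controls $u_i\in[-1,1]$, consider the entire function $z\mapsto\omega(\prod_iK_{zu_i})$. For $|z|\le2$, (4.1) gives $\|K_{zu_i}\|\le e^{C\gamma/\ell}$, so the function is bounded there by $e^{CN\gamma}$. On $[-u_*,u_*]$ it obeys the bound (4.6). The two-constants theorem, applied at $z=1$ in the disc $|z|<2$ slit along this segment, completes the proof. ∎

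### 4.3 A Lipschitz estimate

At the price of a larger remainder, the Hölder loss can be removed.

**Proposition 2.** *For every $\kappa>0$ there is $c_\kappa>0$ such that, if an integer $k\ge2$ satisfies $k^2+Nk\alpha\le c_\kappa\sqrt N$, then*
$$E_\omega\le(1+\kappa)\max\{\tau_\omega,e^{N\gamma-k}\}.$$

*Proof.* Put $n_0=\lceil A_1k^2\sqrt N\rceil$ and $\beta=16k^2/n_0$, where $A_1\ge64$ will depend only on $\kappa$. For small $c_\kappa$,
$$2n_0\le N,\qquad4e^2n_0\alpha\le k,\qquad2\alpha\le\beta\le\tfrac14.$$
Let $a_\pm=X_\pm-I$. Let $m_j$ be the maximum of $|\omega|$ over products with at most $N$ factors $X_\pm$ and exactly $j$ factors $a_\pm$, in any order. Then $m_0=\tau_\omega$ and $m_j\le e^{N\gamma}(2\alpha)^j$. We claim that
$$m_{j+1}\le\frac\beta4\big(m_j+e^{N\gamma-k}(2\alpha)^j\big)+m_{j+2}.\tag{4.7}$$

Take a product $P$ counted in $m_{j+1}$ and mark one of its factors $a_\pm$, say $a_+$. Suppose first that $P$ has at least $n_0$ factors $X_\pm$. Choose $n_0$ of them, and delete each independently with probability $t$.

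Let $\phi_0(t)$ be the expectation of $\omega$ when the marked factor is replaced by $I$. Let $\phi_1(t)$ be the expectation when it is replaced by $X_+^b$, where $b$ is the number of deletions. Neither operation increases the number of factors $X_\pm$. Hence the polynomial $\phi=\phi_1-\phi_0$ is bounded by $2m_j$ on $[0,1]$.

The derivative $\phi'(0)$ is the sum, over the chosen factors, of $\omega$ applied to $P$ with that factor deleted. Since $I=X_\pm-a_\pm$,
$$|\phi'(0)-n_0\omega(P)|\le n_0m_{j+2}.$$
The $k$-th derivative of $\phi_0$ or $\phi_1$ is a sum of at most $n_0^k$ expected mixed differences in the deletion variables. Each such difference is a signed sum of at most $2^k$ values counted in $m_{j+k}$. On $[0,1]$, therefore, $\phi$ differs from its Taylor polynomial of degree $k-1$ at 0 by at most
$$2e^{N\gamma}(2\alpha)^j\frac{(4n_0\alpha)^k}{k!}\le2e^{N\gamma-k}(2\alpha)^j.$$
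Markov's inequality states that $|p'(0)|\le2k^2\max_{[0,1]}|p|$ when $\deg p\le k$. Applied to this Taylor polynomial, it gives (4.7) for $P$.

If $P$ has fewer than $n_0$ factors $X_\pm$, define $\phi$ instead by replacing the marked factor with $((1-t)I+tX_+)^{n_0}$. Then $\phi'(0)=n_0\omega(P)$, and the same bounds hold because $2n_0\le N$. This proves (4.7).

The number $B=\sup_jm_j\beta^{-j}$ is finite. By (4.7), $m_j\beta^{-j}\le\frac12B+\frac14e^{N\gamma-k}$ for $j\ge1$. Thus $B\le\max\{\tau_\omega,e^{N\gamma-k}\}$.

Finally, split a product of factors $K_u$ into at most $N$ groups of length $\ell$ and one shorter group. By (4.4), each full group is a convex combination of $X_\pm$ plus a series in words of length at least two. The operators $a,D$ are the half-sum and half-difference of $a_\pm$. Expanding and using (4.3), we obtain
$$E_\omega\le B(1+C\beta^2)^N(1+C\beta).$$
Since $\beta\le16/(A_1\sqrt N)$, it suffices to take $A_1$ large. ∎

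## 5 An error bound for the online stage

On a short time interval, the nonlinear problem is exponentially close to one of the bilinear problems above. The next proposition makes this precise. Its proof is given in Appendix A.

Fix a linear functional $\Lambda$ with $|\Lambda|\le q$. Fix also an initial control sequence, a final control sequence and an integer $n_1\ge1$, such that $n_1$ and the two lengths add up to at most $N_t$. For a sequence $\mathbf u$ of length $n\le n_1$, put
$$\Psi(\mathbf u)=\Lambda(\psi(\cdot,y)),$$
where $y$ is reached by applying the initial sequence, then $\mathbf u$, then the final sequence.

**Proposition 3.** *Under (H1)–(H3), there are constants $C_1\ge1$ and $c_1,\delta_0>0$ with the following property. Suppose that $n_1h\le\delta_0$, and let $k\ge1$ be an integer with $\alpha:=C_1H(k+\sigma k^2)\le\alpha_0$. Then there are $K_\pm$ and $\omega$ as in Section 4, with this $\alpha$ and with $\gamma=C_1Hk$, such that for all $\mathbf u$,*
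$$|\Psi(\mathbf u)-C_1\omega(K_{u_{n-1}}\cdots K_{u_0})|\le C_1e^{-c_1k}.$$

We can now prove the main result. Put
$$k_*=\min\{N,\sqrt{N/\sigma}\},$$
where division by $\sigma=0$ gives $+\infty$.

**Theorem 1.** *Assume (H1)–(H3), and let $\tau,E$ be as in Section 3. There are $C,c,\theta>0$, depending only on $d,\nu,T,M_0,M,\rho_0$, such that for all $N,\ell\ge1$,*
$$E\le C\tau^\theta+Ce^{-ck_*},\tag{5.1}$$
$$E\le2\tau+C\exp\big(-c\min\{N^{1/4},(N/\sigma^2)^{1/6}\}\big).\tag{5.2}$$

*Proof.* Fix $\delta\in(0,\delta_0]$ with $C_0C_1\delta\le\theta_0c_1/2$ and $C_1\delta\le\frac12$, and let $J=\lceil2T/\delta\rceil$. Since $E\le M$, we may assume that $N$ is large. Write $N=N_1+\dots+N_J$ with $N/(2J)\le N_j\le2N/J$. Then $N_jH\le\delta$.

We free the control one block at a time. Let $E_j$ be the supremum of $q(\psi(\cdot,y))$ over states reached by at most $\ell(N_1+\dots+N_j)$ arbitrary steps, followed by at most $N_{j+1}+\dots+N_J$ edges. Thus $E_0=\tau$ and $E_J=E$.

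Take a sequence counted in $E_j$. By the Hahn–Banach theorem, its error is attained by a functional $\Lambda$ with $|\Lambda|\le q$. Split its arbitrary steps into an initial part of length at most $\ell(N_1+\dots+N_{j-1})$ and a middle part of length at most $n_1=\ell N_j$. The edges form the final part.

Replacing the middle part by at most $N_j$ edges gives a sequence counted in $E_{j-1}$. Hence the model of Proposition 3, considered with depth $N_j$, satisfies
$$C_1\tau_\omega\le E_{j-1}+C_1e^{-c_1k},\qquad N_j\gamma\le C_1\delta k.\tag{5.3}$$
The error of the chosen sequence is at most $C_1E_\omega+C_1e^{-c_1k}$.

*Proof of (5.1).* Choose $c_2$ so that $k\le c_2k_*$ implies $\alpha\le\alpha_0$ and $c_1k\le N_j$. Let $k$ be the largest integer with $k\le c_2k_*$ and $e^{-c_1k}\ge E_{j-1}$. If $c_1k\ge2$, then (5.3) allows us to apply Proposition 1 with $m=\lfloor c_1k\rfloor-1$. By the choice of $\delta$ and the maximality of $k$,
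$$E_j\le Ce^{-\theta_0c_1k/2}\le C\big(E_{j-1}+e^{-c_1c_2k_*}\big)^{\theta_0/2}.$$
If $c_1k<2$, the last bound is trivial, because the bracket is bounded below. Iterating $J$ times proves (5.1) with $\theta=(\theta_0/2)^J$.

*Proof of (5.2).* Choose $\kappa$ with $(1+\kappa)^J=2$. Let $k$ be the largest integer with $k^2+\sigma k^3\le c_3\sqrt N$. For small $c_3$, Propositions 2 and 3 apply, and (5.3) gives
$$E_j\le(1+\kappa)E_{j-1}+Ce^{-ck}.$$
Again we iterate $J$ times. ∎

**Corollary 1.** *Assume (H1)–(H3).*

1. *Every state of (2.1) is within $Ce^{-ck_*}$, in the maximum norm, of the linear span of $\mathcal T_N$.*
2. *There is $C$ such that, for $0<\varepsilon\le\frac12$, the conditions $N\ge C(\log\frac1\varepsilon+\sigma\log^2\frac1\varepsilon)$ and $\tau\le\varepsilon^C$ imply $E\le\varepsilon$.*

*Proof.* For the first claim, let $\psi(x,y)=y$ and let $q$ be the distance to the span, so that $\tau=0$. Both claims then follow from (5.1). ∎

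## 6 Sharpness of the estimate

We now show that a smaller Hölder exponent cannot buy a remainder of better order in (5.1).

**Theorem 2.** *For every $\theta\in(0,1]$ there are $C_\theta,N_\theta$ with the following property. For all $N\ge N_\theta$, $\ell\ge1$ and $\sigma\in[0,1]$, there is a system with additive control satisfying (H1)–(H3), with $d=T=\rho_0=M_0=1$, $\nu=3$ and $M=10$, for which*
$$E\ge e^{-C_\theta k_*},\qquad\tau^\theta\le e^{-k_*}E.$$
*Here $\psi(x,y)=y$ and $q(y)=|y_3(0)|$.*

The proof occupies the next two subsections. In both, $y^0=0$.

### 6.1 Weak diffusion

Let $\sigma N\le1$, so that $k_*=N$. Take the spatially constant system
$$\dot y_1=\frac{1+u}2,\qquad\dot y_2=\frac{1-u}2,\qquad\dot y_3=e^{-2\pi N}\sin(\pi Ny_1)\sin(\pi Ny_2).$$
Along every edge of the tree, either $y_1$ or $y_2$ stays in $\mathbb Z/N$. Hence $\tau=0$. For $u\equiv0$ and $N\ge2$,
$$y_3^{N_t}=he^{-2\pi N}\sum_{n<N\ell}\sin^2\frac{\pi n}{2\ell}\ge\frac13e^{-2\pi N}.$$

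### 6.2 Strong diffusion

Let $\sigma N>1$, so that $k_*=\sqrt{N/\sigma}\ge\sqrt N$. We use Fourier modes that relax within one edge. For a constant $A\ge7$, put
$$j=\lceil Ak_*\rceil,\qquad\xi_i=j+i,\qquad r_i=(1+h\sigma\xi_i^2)^{-\ell},\qquad i=1,\dots,j.$$
Then $A^2\le H\sigma\xi_i^2\le16A^2$, and so $e^{-16A^2}\le r_i\le A^{-2}$.

Let $\lambda_i=\prod_{m\ne i}(1-r_i/r_m)^{-1}$ be the weights of Lagrange extrapolation from these nodes to 0. The derivative of $\ell\log(1+h\sigma\xi^2)$ is at least $1/\xi$ when $H\sigma\xi^2\ge1$. Therefore $|\log(r_i/r_m)|\ge|i-m|/(2j)$, and $|1-r_i/r_m|\ge|i-m|/(4j)$. It follows that
$$\sum_i|\lambda_i|\le\frac{(8j)^{j-1}}{(j-1)!}\le22^j.$$
Extrapolation is exact in degrees below $j$, so
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ir_i=0,\qquad\sum_{n\ge1}\Big|\sum_i\lambda_ir_i^n\Big|\le2(22/A^2)^j.\tag{6.1}$$

Consider $\partial_tz=\sigma\partial_x^2z+u\,b$, with $b=\sum_ib_i\cos\xi_ix$. Holding the control constant for $t\ell$ steps changes the $i$-th mode according to
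$$z_i\longmapsto r_i^tz_i+u\,b_i\frac{1-r_i^t}{\sigma\xi_i^2}.$$
Set $\mu=e^{-8j}$. For both choices of $b_i$ below, $|b|\le1$ on $|\operatorname{Im}x|\le1$. Components that are not mentioned are zero.

*Case $\ell=1$.* Take $b_i=\mu\sigma\xi_i^2\lambda_i/(1-r_i)$, $y_1=z$ and $\partial_ty_3=z(\mu^2-z^2)$. By (6.1),
$$|z^n(0)-\mu u_{n-1}|\le2\mu(22/A^2)^j,\qquad n\ge1.$$
The cubic vanishes at $0$ and $\pm\mu$, so $\tau\le12\mu^3(22/A^2)^j$. For $u_0=\frac12$ we have $z^1(0)=\mu/2$. After two steps this gives $E\ge\frac38h\mu^3$, where $h=1/N\ge j^{-2}$.

*Case $\ell\ge2$.* Take $b_i=\mu\sigma\xi_i^2r_i\lambda_i$ and $y_3=z$. The response to $u\equiv1$, at $x=0$ and time $tH$, is $S(t)=-\mu\sum_i\lambda_ir_i^{1+t}$. Superposition and (6.1) give
$$\tau\le2\sum_{n\ge0}|S(n)|\le4\mu(22/A^2)^j.$$
Now let $t=\lfloor\ell/2\rfloor/\ell\in[\frac13,\frac12]$. We use the identities
$$r^{1+t}=\frac{\sin\pi t}\pi\int_0^\infty\frac{s^{t-1}r^2}{s+r}\,ds,\qquad\sum_i\frac{\lambda_ir_i^2}{s+r_i}=-s\prod_i\frac{r_i}{s+r_i}.$$
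The second follows from (6.1) and the interpolation error formula for $r\mapsto1/(s+r)$. The product is at least $1/e$ for $s\le e^{-16A^2}/j$. Hence
$$E\ge S(t)=\mu\frac{\sin\pi t}\pi\int_0^\infty s^t\prod_i\frac{r_i}{s+r_i}\,ds\ge c_A\,\mu j^{-3/2}.$$

In both cases, $\tau\le(22/A^2)^j$ and $E\ge c_Ae^{-26j}$, with $c_A>0$ depending only on $A$. Choose $A$ so that $(22/A^2)^\theta\le e^{-28}$, and then take $N$ large. This proves Theorem 2. ∎

### 6.3 The role of the assumptions

In the following examples $T=1$ and $y^0=0$.

*Remark 6.1 (regularity in space).* For merely bounded actuators, the remainder cannot be of any order higher than one. In the case $\ell\ge2$ above, fix $\delta>0$ and take instead
$$\sigma=1,\quad j=\lceil\delta\log N\rceil,\quad\xi_i=(j+i)\lceil A\sqrt N/j\rceil,\quad\mu=\frac{22^{-j}}{16A^2N}.$$
For large $N$, the same calculations give $\|b\|_\infty\le1$ and $E\ge N^{-1-4\delta}$. A large $A$ makes $\tau$ smaller than any prescribed power of $1/N$.

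*Remark 6.2 (integration of the edges).* In [5], the offline tree may also be computed with a single coarse Euler step per edge. No remainder better than $H$ is then possible in general. Consider
$$\dot y_1=1,\qquad\dot y_2=y_1,\qquad\dot y_3=y_2-\tfrac12y_1(y_1-H).$$
Euler's method with step $H$ gives $y_3=0$ at all nodes. With step $h$ it gives the final value $y_3=(H-h)(1-h)/4$.

*Remark 6.3 (state-dependent actuators).* The plain scheme $y^{n+1}=R(y^n+hf+hu_ng)$ differs from (2.1) by $O(h^2)$ per step. For small $h$ it therefore satisfies (5.2) with an additional term $Ch$. This term is needed. For
$$\dot y_1=1,\qquad\dot y_2=u,\qquad\dot y_3=uy_2,\qquad\dot y_4=y_2^2-2y_3-hy_1,$$
the plain scheme gives $y_2^2-2y_3=h^2\sum u_n^2$. Thus $y_4=0$ on the tree, whereas $u\equiv0$ gives the final value $y_4=-h(1-h)/2$.

## 7 Conclusions

Under (H1)–(H3), a two-control tree of depth $O(\log\frac1\varepsilon+\sigma\log^2\frac1\varepsilon)$, with a tolerance polynomial in $\varepsilon$, certifies a projection error $\varepsilon$ for all controls. This holds uniformly in the mesh and in the online time step, provided that the edges are integrated with that step. It bounds the projection errors appearing in [5, Section 6] by quantities computed offline, and the remainder in (5.1) has the optimal order.

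The results are asymptotic. We have not optimized the constants, and the exponent $\theta$ given by the proof deteriorates with the horizon. We do not know the best remainder in (5.2). General Dirichlet conditions and gradient-dependent nonlinearities, such as those of the Burgers test in [5], are not covered.

## Appendix A. Proof of Proposition 3

*Step 1: regularity.* Since $h\le\delta_0$, we may assume that $h$ is small. The pointwise part of (2.1) then has the form $y\mapsto y+hF_u(x,y)$, where $F_u$ is holomorphic and uniformly bounded on $\Omega(\rho_0/2)$. It is therefore uniformly Lipschitz on $\Omega(\rho_0/4)$.

The operator $R$ is a contraction in the maximum norm and commutes with translations. Induction and the discrete Gronwall inequality give $\rho,r_1>0$ such that:

(a) Every state extends holomorphically to $|\operatorname{Im}x|<2\rho$, with $|y^n(x)-y^n(\operatorname{Re}x)|\le C|\operatorname{Im}x|$ and with graph in $\Omega(\rho_0/8)$.

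(b) If a state receives a complex perturbation of maximum norm less than $r_1$, all later states have graphs in $\Omega(\rho_0/8)$ and depend holomorphically on the perturbation.

Let $y_*$ be the state after the initial sequence, and write $\eta=y-y_*$. Identify $\eta$ with its Fourier coefficients, indexed by $\mathcal I=\mathbb Z^d\times\{1,\dots,\nu\}$, and put
$$\|\eta\|_\rho=\sum_{\xi,i}e^{\rho|\xi|_1}|\hat\eta_i(\xi)|.$$
One step of (2.1) consists of three substeps:

1. the map $\eta\mapsto\eta+hf(\cdot,y_*+\eta)$;
2. the flow of $\dot\eta=g(\cdot,y_*+\eta)$ for time $hu$;
3. the map $\eta\mapsto R\eta+(R-I)y_*$.

By (a), (2.2) and the exponential decay of Fourier coefficients, each substep changes $\eta$ by $O(h)$ in $\|\cdot\|_\rho$. Throughout the middle sequence, including intermediate points of the flow, we thus have
$$\|\eta\|_\rho\le C\delta_0.\tag{A.1}$$

*Step 2: lifting.* By (a) and Cauchy's estimates, the Taylor coefficients of order $j$ of $f$ and $g$ at $y_*$ have Fourier $\ell^1$ norm at most $C^{j+1}$. This norm is submultiplicative. Hence substeps 1 and 3 have the form
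$$\eta\longmapsto R'\eta+h\sum_{j\ge0}\Phi_j\eta^{\otimes j},$$
where $R'$ is $I$ or $R$, and $\Phi_j:\ell^1(\mathcal I^j)\to\ell^1(\mathcal I)$ has norm at most $C^{j+1}$. The vector field of substep 2 has a series with the same bounds. Fix a small $r_*\le r_1/(2e)$ such that $\sum_j\|\Phi_j\|r_*^{j-1}\le C$ in all three cases.

Let $\mathcal X$ be the space of sequences $Z=(Z_i)_{i\ge0}$ with $Z_i\in\ell^1(\mathcal I^i)$ and finite norm $\sup_ir_*^{-i}\|Z_i\|_1$. Put $Z(\eta)=(\eta^{\otimes i})_{i\ge0}$. Let $\Pi$ be the contractive projection that keeps the entries whose frequencies satisfy
$$\sum_{m=1}^i(1+|\xi_m|_1)\le k.$$
In particular, only degrees $i\le k$ are kept.

Norms of operators between $\ell^1$ spaces multiply under tensor products. Expanding tensor powers therefore associates with substep 1 or 3 a linear map $\mathcal M:\mathcal X\to\Pi\mathcal X$ such that
$$\Pi Z(\eta_{\rm new})=\mathcal MZ(\eta),\qquad\|\mathcal M-\Pi\mathcal R'\|\le(1+Ch)^k-1\le C'hk.\tag{A.2}$$
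Here $\mathcal R'$ acts as $(R')^{\otimes i}$ in degree $i$. It is a diagonal contraction, and (2.2) gives
$$\|\Pi(\mathcal R'-I)\|\le h(Mk+\sigma k^2).$$
Along substep 2, the product rule gives $\frac d{dt}\Pi Z(\eta)=\mathcal BZ(\eta)$, with $\|\mathcal B\|\le Ck$.

Let $M_1,B,M_3$ be the restrictions of the three maps to $\Pi\mathcal X$, and define
$$K_u=M_3e^{huB}M_1.$$
For large $C_1$, the preceding bounds give (4.1), and $M_1,M_3$ are invertible because they are close to $I$. Since $K_-^{-1}K_+=M_1^{-1}e^{2hB}M_1$, identity (4.2) holds.

*Step 3: truncation error.* By (A.1), a small $\delta_0$ ensures $e^\rho\|\eta\|_\rho\le r_*$. Then
$$\|(I-\Pi)Z(\eta)\|\le e^{-\rho k}\sup_i\big(e^\rho\|\eta\|_\rho/r_*\big)^i\le e^{-\rho k}.\tag{A.3}$$
Since $\Pi\mathcal R'(I-\Pi)=0$, estimate (A.2) shows that dropping this tail in substep 1 or 3 causes an error of at most $Chk\,e^{-\rho k}$. Duhamel's formula gives the same bound in substep 2. Decreasing $\delta_0$ if necessary, we obtain for $n\le n_1$
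$$\|\Pi Z(\eta^n)-K_{u_{n-1}}\cdots K_{u_0}Z(0)\|\le C\delta_0k\,e^{C\delta_0k-\rho k}\le e^{-\rho k/2}.\tag{A.4}$$

*Step 4: the output.* Apply the final sequence to $y_*+\eta$, then $\psi$, and then the complexification of $\Lambda$. By (b), the result is a bounded holomorphic function of $\eta$ on the ball of radius $r_1$ in $\ell^1(\mathcal I)$.

By Cauchy's estimate and polarization, its $j$-th Taylor term is a functional of $\eta^{\otimes j}$ with norm at most $C(e/r_1)^j$. Since $r_*\le r_1/(2e)$, these terms define a functional $\phi$ on $\mathcal X$ with $\|\phi\|\le C$ and $\Psi(\mathbf u)=\phi(Z(\eta^n))$.

Take $C_1\ge2C$ and set $\omega(P)=\phi(PZ(0))/C_1$. As $\|Z(0)\|=1$, we have $|\omega(P)|\le\|P\|$. The proposition follows from (A.3) and (A.4), with $c_1=\rho/2$. ∎
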